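\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\subjclass[2020]{62G05, 62C20, 68T05, 05C80}
\keywords{kernel operator, spectrum estimation, graphon, cycle count, minimax rate, Vendi score}
\title[Spectrum Estimation via Long Cycles]{Spectrum Estimation for Kernel Operators: Minimax Rates via Long Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The eigenvalues of a kernel integral operator are usually estimated by those of a sampled matrix. We show that this is not optimal, and we determine the minimax rate without assumptions on smoothness or eigenvalue decay. For a bounded positive semidefinite kernel and $1<q<2$, the optimal $\ell^q$ error from $n$ samples has order $(n\log n)^{-(1-1/q)}$, against $n^{-(1-1/q)}$ for the Gram matrix. The rate is unchanged if one sees only a noisy $n\times n$ matrix of random features. For the graphon of a network on $n$ nodes and $2<p<\infty$, the optimal $\ell^p$ error has order $(n\log n)^{-(1/2-1/p)}$. The upper bounds rest on a variance inequality for a generating function of cycle counts of all lengths. As an application, $\Theta(d/\log d)$ samples are necessary and sufficient to estimate the logarithm of the \emph{Vendi score} of a rank-$d$ kernel to small constant error.
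\end{abstract}

\maketitle

\section{Introduction}

We study how well the eigenvalues of a kernel integral operator can be recovered from one finite random matrix. These eigenvalues govern the learning rates of kernel regression \cite{caponnetto}. In neuroscience they describe the geometry of a population code, of which an experiment records only some neurons on some stimuli \cite{stringer}. Their entropy measures the diversity of a generative model \cite{vendi}, and for a network they are the eigenvalues of the underlying graphon \cite{lovasz}.

Three kinds of estimators are available: (1) the eigenvalues of the sampled matrix \cite{kg,rbd}, (2) moment methods \cite{kv,ccl}, and (3) for the identity kernel on a finite set, estimators of the unseen part of a distribution \cite{vv,hjw}. The third kind gains a logarithmic factor in sample size over the first. It does so by counting exact repetitions in the sample, and a general sample has none. This leaves a basic question which, to our knowledge, has been open. \emph{For an arbitrary bounded kernel, can any estimator improve on the rate of the sampled eigenvalues, and what is the best rate?}

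\subsection{Contributions}

We answer this question for kernel matrices and for noisy matrices of sampled inputs and features (Theorem~\ref{thm:kernel}), and for networks (Theorem~\ref{thm:network}). In each case the optimal rate is obtained by replacing $n$ with $n\log n$ in the best rate that sampled eigenvalues could attain. We also find the sample complexity of estimating the von Neumann entropy of a kernel (Theorem~\ref{thm:entropy} in \S\ref{sec:application}).

The upper bounds are the main contribution, and they come from three steps. First, we combine the counts of increasing cycles of all lengths into one power series, which estimates the Fourier transform of the spectrum. Second, we bound the variance of this series as a whole. Its terms can be exponentially large, but at imaginary arguments exchangeability forces a cancellation, and the estimate remains useful up to frequencies of order $\sqrt{n\log n}$. Third, we recover the small eigenvalues from band-limited approximations of their counting function. The lower bounds are reductions to known results on discrete distributions.

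\subsection{Related Literature}

Koltchinskii and Gin\'e \cite{kg} proved that sampled eigenvalues converge in $\ell^2$. For bounded positive semidefinite kernels the rate is $n^{-1/2}$ \cite{rbd}, which gives $n^{-(1-1/q)}$ in $\ell^q$ by interpolation. For indefinite matrices with bounded entries, Swartworth and Woodruff \cite{sw}, improving on \cite{bddmr}, obtain the $\ell^\infty$ rate $n^{-1/2}$ up to logarithms. These are the best general guarantees that we know of.

Increasing cycles were introduced as moment estimators by Kong and Valiant \cite{kv}. Their guarantees concern linear images of vectors with independent coordinates, a structure that kernel feature maps generally lack. The work closest to ours is that of Chun, Chung and Lee \cite{ccl}. They study the spectrum of a kernel operator when both inputs and features are sampled, and construct unbiased cycle estimators of its moments. We are not aware of an earlier minimax rate for the eigenvalues in their model.

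Haupt, Khatami, Schultz and Tran \cite{hkst} observe that centred edge noise does not bias the motif densities of a graphon, which we use in \eqref{eq:unbiased}. Both \cite{hkst} and \cite{kv} pass from cycles to a transport distance between spectra by approximating test functions with polynomials. Bounding the moments one at a time costs a factor at least exponential in the degree, so that argument stops at degree $O(\log n)$. Lemma~\ref{lem:tail} is a band-limited variant that uses cycles of length up to $n$.

For discrete distributions, the gain from $n$ to $n\log n$ was discovered in \cite{vv} and made sharp in \cite{wy,jvhw,hjw}. From the last three papers we take the idea of estimating large values empirically and small values by moments. That idea has also been used for quantum states, under a different observation model \cite{pttw}. The mean-square stability in Lemma~\ref{lem:paths} resembles that of random product formulas in Hamiltonian simulation \cite{chkt}.

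\subsection{Organization}

The models are defined in \S\ref{sec:background}. The rates and the estimator appear in \S\ref{sec:main}, and entropy is treated in \S\ref{sec:application}. All proofs follow the references.

\section{Background}\label{sec:background}

Probability spaces are standard Borel. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $\asymp$, depend at most on the exponent of the loss. Estimators may be randomized, and $n$ is assumed to be sufficiently large.

\subsection{Three sampling models}

\begin{definition}\label{def:models}
Let $x_1,x_2,\dots$ be i.i.d.\ points of a probability space.
\begin{enumerate}
\item[(K)] \emph{Kernel matrix.} Let $K(x,y)=\langle\psi(x),\psi(y)\rangle$, where $\psi$ is a measurable map into the unit ball of $\ell^2$. We observe $G=(K(x_a,x_b))_{a,b\le n}$.
\item[(M)] \emph{Measurement matrix.} Let $w_1,w_2,\dots$ be an independent i.i.d.\ sample from a second space. We observe a real $P\times Q$ matrix $M$. Given both samples, its entries are independent. The law of $M_{ab}$ depends only on $(x_a,w_b)$, with mean $\phi(x_a,w_b)$ and second moment at most $1$. We put $K(x,y)=\E_w[\phi(x,w)\phi(y,w)]$ and $n=\min(P,Q)$.
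\item[(N)] \emph{Network.} We observe a symmetric matrix $Y\in[-1,1]^{n\times n}$ with zero diagonal. Given the sample, the entries above the diagonal are independent. The law of $Y_{ab}$ is a symmetric function of $(x_a,x_b)$, with mean $W(x_a,x_b)$.
\end{enumerate}
Only the matrix is observed. The spaces, kernels and noise laws are unknown.
\end{definition}

Model (M) is that of \cite{ccl}, with bounded features and independent noise. Model (N) contains the random graph of every graphon $W$ with values in $[0,1]$.

\subsection{Spectra and symmetric arrays}\label{sec:arrays}

A kernel acts as an integral operator on $L^2$ of its probability space. Let $\lambda(K)$ be the decreasing sequence of eigenvalues of $K$. It is nonnegative and has sum at most $1$. For $W$, let $\lambda^+(W)$ be the decreasing sequence of positive eigenvalues, and let $\lambda^-(W)=\lambda^+(-W)$. We use the same notation for matrices, and we pad finite sequences with zeros.

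We turn each model into a symmetric array $Y$. In (N) there is nothing to do. In (M), toss a fair coin for each $a\le n$ to declare $a$ a row or a column. Put $Y_{ab}=Y_{ba}=M_{ab}$ if $a$ is a row and $b$ is a column, and set all other entries to zero. In (K), first draw a matrix $M$ with $n$ independent $\mathcal N(0,G)$ columns, and then do the same. This $M$ has the law of $(\phi(x_a,w_b))_{a,b}$, where $\phi(x,w)=\sum_l w^{(l)}\psi_l(x)$ and $w$ has independent standard Gaussian coordinates. Again $\E_w[\phi(x,w)\phi(y,w)]=K(x,y)$.

In all three cases we may therefore write
\begin{equation}\label{eq:array}
Y_{ab}=F(z_a,z_b,\xi_{ab}),\qquad W(z_a,z_b)=\E[Y_{ab}\mid z_a,z_b]\qquad(a\ne b).
\end{equation}
Here $(z_a)$ and $(\xi_{ab})_{a<b}$ are independent i.i.d.\ families, $\xi_{ba}=\xi_{ab}$, and $F$ is symmetric in its first two arguments. In particular, the law of $Y$ is invariant under relabelling the vertices. Since $\E Y_{12}^2\le1$, the nonzero eigenvalues $\lambda_j$ of $W$ satisfy $\sum_j\lambda_j^2\le1$.

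In (K) and (M), $z_a$ ranges over the disjoint union of the two spaces, each with mass $1/2$. The eigenvalues of $W$ are then $\pm\frac12$ times the singular values of $\phi$, so
\begin{equation}\label{eq:squares}
\lambda_j(K)=4\lambda_j^+(W)^2,\qquad \rank W=2\rank K.
\end{equation}

\section{Cycles for Spectrum Estimation: Main Results}\label{sec:main}

Below, infima run over all estimators and suprema over all instances of the model.

\begin{restatable}{theorem}{thmkernel}\label{thm:kernel}
The following hold in model \textup{(K)} and in model \textup{(M)}.
\begin{enumerate}
\item[(a)] For every fixed $1<q<2$,
\[
\inf_{\hat\lambda}\,\sup\,\E\|\hat\lambda-\lambda(K)\|_q\asymp(n\log n)^{-(1-1/q)}.
\]
One estimator attains this rate for all such $q$.
\item[(b)] For $n^{4/5}\le d\le n\log n$,
\[
\inf_{\hat\lambda}\,\sup_{\rank K\le d}\E\|\hat\lambda-\lambda(K)\|_1\asymp\sqrt{\frac{d}{n\log n}}.
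\]
\end{enumerate}
\end{restatable}

This settles the rate over the unrestricted class for every exponent. For $q=1$, part (b) shows that no estimator is uniformly consistent. For $q\ge2$, sampled eigenvalues attain $n^{-1/2}$ (Lemma~\ref{lem:hw}), and this cannot be improved even for the identity kernel on two points.

\begin{restatable}{theorem}{thmnetwork}\label{thm:network}
In model \textup{(N)}, for every fixed $2<p<\infty$,
\[
\inf_{\hat\lambda^\pm}\,\sup\,\E\Big[\|\hat\lambda^+-\lambda^+(W)\|_p+\|\hat\lambda^--\lambda^-(W)\|_p\Big]\asymp(n\log n)^{-(1/2-1/p)}.
\]
One estimator attains this rate for all such $p$. The lower bound already holds for unweighted graphs.
\end{restatable}

No thresholding or shrinkage of $n$ sampled eigenvalues attains the rate in Theorem~\ref{thm:kernel}(a). The identity kernel on $2n$ equally likely points has $2n$ eigenvalues equal to $1/(2n)$. An estimator with at most $n$ nonzero entries therefore has $\ell^q$ error at least $\frac12n^{-(1-1/q)}$. The graphon in \S\ref{sec:networkproof}, built from the same distribution, gives the barrier $cn^{-(1/2-1/p)}$ for networks.

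We now describe the estimator. For $3\le k\le n$ let
\[
Z_k=\sum_{a_1<\dots<a_k}Y_{a_1a_2}Y_{a_2a_3}\cdots Y_{a_ka_1},\qquad \hat m_k=Z_k\Big/\binom nk .
\]
As in \cite{kv}, $Z_k=\tr(U^{k-1}Y)$ for the strictly upper triangular part $U$ of $Y$, so $O(n)$ matrix products give all the $\hat m_k$. The edges of a cycle are distinct, and hence conditionally independent. By the trace formula for Hilbert--Schmidt kernels,
\begin{equation}\label{eq:unbiased}
\E\hat m_k=\E[W(z_1,z_2)\cdots W(z_k,z_1)]=\sum_j\lambda_j^k .
\end{equation}
For real $\omega$ define
\[
S(\omega)=\sum_j\Big(e^{\ii\omega\lambda_j}-1-\ii\omega\lambda_j+\tfrac12\omega^2\lambda_j^2\Big),
\qquad
\hat S(\omega)=\sum_{k=3}^n\frac{(\ii\omega)^k}{k!}\,\hat m_k .
\]
The following inequality drives all our upper bounds.

\begin{proposition}\label{prop:fourier}
In each of the three models, for $n\ge6$ and $|\omega|\le n/12$,
\[
\big(\E|\hat S(\omega)-S(\omega)|^2\big)^{1/2}\le C\,\frac{\min(\omega^2,|\omega|^3)}{\sqrt n}\,e^{18\omega^2/n}.
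\]
\end{proposition}

We use frequencies up to
\[
\Omega=\sqrt{n\log n/500},\qquad\text{for which}\qquad e^{18\Omega^2/n}=n^{0.036}.
\]
Let $\chi$ be the square of the characteristic function of a fixed smooth even probability density supported in $[-\frac16,\frac16]$. Then $\chi$ is an even Schwartz function with $0\le\chi\le1$ and $1-\chi(x)=O(x^2)$. Put $\theta=(1-\chi)^2$, and let $\zeta$ be a random variable with density $\chi/\int\chi$. For $0\le u\le1$, define a smoothed indicator of $\{\lambda>u\}$ and an estimate of its sum over the spectrum by
\[
f_u(\lambda)=\theta(\Omega\lambda)\,\Prob(u<\lambda+\zeta/\Omega\le2),
\qquad
\hat N(u)=\sum_{k=3}^n\frac{f_u^{(k)}(0)}{k!}\,\hat m_k .
\]
Given a cutoff $1\le J\le n$, we estimate $\lambda_j^+(W)$ for $j>J$ by
\begin{equation}\label{eq:estimator}
\hat\alpha_j=\int_0^{J^{-1/2}}\min\big\{1,(\hat N(u)-j+1)_+\big\}\dd u .
\end{equation}
For the first $J$ eigenvalues we use the sampled matrix.

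\section{An Application: Estimating the Vendi Score}\label{sec:application}

Suppose that $K(x,x)=1$ for all $x$, so that $\lambda(K)$ is a probability vector. Its entropy $H(K)=-\sum_j\lambda_j(K)\log\lambda_j(K)$ is the von Neumann entropy studied by Bach \cite{bach}. The number $e^{H(K)}$ is the population version of the Vendi score of Friedman and Dieng \cite{vendi}. It is usually estimated by substituting the eigenvalues of $G/n$, and the slow convergence of that estimate is examined in \cite{of}. The substituted entropy is at most $\log n$, so for kernels of rank $d$ it needs at least order $d$ samples.

With $\gamma$ denoting Euler's constant, we propose
\[
\hat H=2\log(\Omega/2)+2\gamma-3-2\int_0^{\Omega/2}\operatorname{Re}\hat S(2\omega)\,\frac{\mathrm d\omega}{\omega^3}.
\]

\begin{restatable}{theorem}{thmentropy}\label{thm:entropy}
In model \textup{(K)} with $K(x,x)\equiv1$, for $n^{4/5}\le d\le n\log n$,
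\[
\inf_{\tilde H}\,\sup_{\rank K\le d}\big(\E(\tilde H-H(K))^2\big)^{1/2}\asymp\frac{d}{n\log n}.
\]
The rate is attained by $\hat H$, which does not depend on $d$.
\end{restatable}

Thus, for small fixed $\varepsilon$ and large $d$, order $d/(\varepsilon\log d)$ samples are necessary and sufficient for root mean squared error $\varepsilon$. This is the same order as for the Shannon entropy of a distribution on $d$ symbols, although here the eigenvectors are unknown and no sample point need repeat.

\section{Conclusion}

Counting long cycles extends the logarithmic gain known for discrete distributions to all bounded kernels, to noisy random features and to networks. The resulting rates are minimax optimal. The results are asymptotic: we have not optimized the constant in $\Omega$, and evaluating the series numerically calls for extended precision. The rank-constrained rates for $d<n^{4/5}$ are not determined here, and neither are the rates for sparse networks.

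\section{Proof of Theorem \ref{thm:kernel}}

\thmkernel*

\subsection{Auxiliary Results}

Let $Y$ be the array of any of the three models. For a complex random variable $X$, write $\|X\|=(\E|X|^2)^{1/2}$.

\begin{lemma}\label{lem:edge}
Let $a\ne b$. Let $X$ be a complex linear combination of products $\prod_{e\in A}Y_e$ over edge sets $A$ that do not contain $ab$. Suppose that $a$ has the same degree, either $0$ or $1$, in all these sets, and likewise for $b$. Then $\|XY_{ab}\|^2\le3\|X\|^2$.
\end{lemma}

\begin{proof}
In (M) and (N), condition on all the $z$'s. Then $Y_{ab}$ is independent of $X$ and has second moment at most $1$.

In (K), condition on the coins. If $a$ and $b$ have the same type, then $Y_{ab}=0$. Otherwise suppose that $b$ is the column, and condition on all latent variables except $w_b$. Then $Y_{ab}$ is a centred Gaussian of variance at most $1$. Either $X$ is constant, or its real and imaginary parts are centred and jointly Gaussian with $Y_{ab}$. Centred jointly Gaussian variables satisfy $\E[V_1^2V_2^2]\le3\,\E V_1^2\,\E V_2^2$, and the claim follows.
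\end{proof}

Fix a real $s$. For $1\le t<b\le n$, consider the weighted sum of increasing paths from $1$ to $b$ whose inner vertices are at most $t$:
\[
h_t(b)=\sum_{l\ge1}(\ii s)^{l-1}\sum_{1=a_1<\dots<a_l\le t}Y_{a_1a_2}\cdots Y_{a_{l-1}a_l}Y_{a_lb}.
\]
Thus $h_1(b)=Y_{1b}$. Separating the paths that visit $t$ gives
\begin{equation}\label{eq:recursion}
h_t(b)=h_{t-1}(b)+\ii s\,h_{t-1}(t)\,Y_{tb}\qquad(2\le t<b).
\end{equation}

\begin{lemma}\label{lem:paths}
We have $\|h_t(b)\|^2\le(1+3s^2)^{t-1}$.
\end{lemma}

\begin{proof}
The case $t=1$ is $\E Y_{1b}^2\le1$. Let $t\ge2$. Exchanging the vertices $t$ and $b$ preserves the law of $Y$, fixes $Y_{tb}$, and exchanges $h_{t-1}(t)$ with $h_{t-1}(b)$. Hence
\[
\E\big[\,\overline{h_{t-1}(b)}\;h_{t-1}(t)\,Y_{tb}\big]
\]
equals its complex conjugate and is real. Since $\ii s$ is imaginary, the cross term in the squared norm of \eqref{eq:recursion} vanishes. By Lemma~\ref{lem:edge},
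\[
\|h_t(b)\|^2=\|h_{t-1}(b)\|^2+s^2\|h_{t-1}(t)Y_{tb}\|^2\le\|h_{t-1}(b)\|^2+3s^2\|h_{t-1}(t)\|^2 .
\]
Induction on $t$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cycles}
Let $Z(s)=\sum_{k=3}^n(\ii s)^kZ_k$. For $\ell\in\{2,3\}$,
\[
\|Z(s)-\E Z(s)\|\le4\,n^{\ell-1/2}|s|^\ell(1+3s^2)^{(n-\ell)/2}.
\]
\end{lemma}

\begin{proof}
Let $D_a$ be the part of $Z(s)$ that comes from cycles through $a$. Let $\E_a$ denote conditional expectation given the variables in \eqref{eq:array} whose indices are all at most $a$, with $\E_0=\E$. The variable $Z(s)-D_a$ involves neither $z_a$ nor any $\xi_{ab}$. By independence, $(\E_a-\E_{a-1})(Z(s)-D_a)=0$. The operators $\E_a-\E_{a-1}$ are mutually orthogonal projections, so
\[
\|Z(s)-\E Z(s)\|^2=\sum_{a=1}^n\|(\E_a-\E_{a-1})D_a\|^2\le\sum_{a=1}^n\|D_a\|^2 .
\]
A cyclic shift of $\{1,\dots,n\}$ permutes the edge sets of the increasing cycles. Hence all the $D_a$ have the same law, and the last sum is $n\|D_1\|^2$.

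Sorting the cycles through $1$ by their largest vertex gives
\[
D_1=-s^2\sum_{b=3}^nX_bY_{1b},\qquad X_b=h_{b-1}(b)-Y_{1b}.
\]
Each $X_b$ is a combination of paths from $1$ to $b$ with at least two edges. Lemma~\ref{lem:edge} therefore gives $\|D_1\|\le\sqrt3\,s^2\sum_b\|X_b\|$. Lemma~\ref{lem:paths} gives $\|X_b\|\le2(1+3s^2)^{(n-2)/2}$, which proves the case $\ell=2$. Summing \eqref{eq:recursion} over $2\le t\le b-1$ and using both lemmas gives $\|X_b\|\le\sqrt3\,n|s|(1+3s^2)^{(n-3)/2}$, which proves the case $\ell=3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fourier}]
Since
\[
\frac{1}{k!\binom nk}=\frac{(n-k)!}{n!}=\frac1{n!}\int_0^\infty t^{n-k}e^{-t}\dd t,
\]
we have $\hat S(\omega)=\frac1{n!}\int_0^\infty t^nZ(\omega/t)e^{-t}\dd t$. Fix $\ell\in\{2,3\}$ and put $r=n-\ell\ge n/2$. By Minkowski's inequality and Lemma~\ref{lem:cycles},
\[
\|\hat S(\omega)-\E\hat S(\omega)\|\le\frac{4n^{\ell-1/2}|\omega|^\ell}{n!}\int_0^\infty(t^2+3\omega^2)^{r/2}e^{-t}\dd t .
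\]
Note that $|\omega|\le r/6$. For $t\le r/6$ we get $(t^2+3\omega^2)^{r/2}\le(r/3)^r\le r!$. For $t\ge r/6$ we get
\[
\sqrt{t^2+3\omega^2}\le t+\frac{3\omega^2}{2t}\le t+\delta,\qquad\delta=\frac{18\omega^2}{n},
\]
and $\int_0^\infty(t+\delta)^re^{-t}\dd t\le e^\delta r!$. The whole integral is thus at most $2e^\delta r!$. As $r!/n!\le(2/n)^\ell$,
\[
\|\hat S(\omega)-\E\hat S(\omega)\|\le64\,|\omega|^\ell n^{-1/2}e^{\delta}.
\]
For the bias, use \eqref{eq:unbiased}, Taylor's theorem and $\sum_j|\lambda_j|^{n+1}\le1$. They give
\[
|\E\hat S(\omega)-S(\omega)|\le\frac{|\omega|^{n+1}}{(n+1)!}\le4|\omega|^\ell(e/12)^n .
\]
Adding the two bounds and choosing the better $\ell$ proves the proposition.
\end{proof}

The next lemma turns Fourier estimates into eigenvalue estimates.

\begin{lemma}\label{lem:tail}
For every fixed $p\ge2$ and every $1\le J\le n$, the estimator \eqref{eq:estimator} satisfies
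\[
\E\sum_{j>J}|\hat\alpha_j-\lambda_j^+(W)|^p\le C\Big(\frac{\min(\rank W,\Omega^2)}{\Omega^{p}}+\frac{n^{0.55}}{J^{p/2}}\Big).
\]
\end{lemma}

\begin{proof}
Put $N(u)=\sum_jf_u(\lambda_j)$ and $\tau=J^{-1/2}$. We bound the error of $\hat N$, then the effect of smoothing, and then invert the counting function.

\emph{Step 1: sampling error.} The function $\chi$ is the characteristic function of a probability measure on $[-\frac13,\frac13]$. So $\theta(\Omega\,\cdot)$ is the Fourier transform of a signed measure on $[-2\Omega/3,2\Omega/3]$ of total variation at most $4$. The second factor of $f_u$ is the convolution of $1_{(u,2]}$ with the density of $\zeta/\Omega$. Its Fourier transform is supported in $[-\Omega/3,\Omega/3]$ and bounded by $\min(2,2/|\omega|)$. Consequently
\[
f_u(\lambda)=\int e^{\ii\omega\lambda}\dd\mu_u(\omega)
\]
for a complex measure $\mu_u$ on $[-\Omega,\Omega]$ of total variation at most $C\log n$.

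Since $\theta(x)=O(x^4)$, we have $f_u(0)=f_u'(0)=f_u''(0)=0$. Thus $\mu_u$ annihilates $1$, $\omega$ and $\omega^2$. The $j$th summand of $S(\omega)$ has modulus at most $|\omega\lambda_j|^3/6$, so Fubini's theorem gives $N(u)=\int S\dd\mu_u$. Also $f_u^{(k)}(0)=\int(\ii\omega)^k\dd\mu_u$, so $\hat N(u)=\int\hat S\dd\mu_u$. By Proposition~\ref{prop:fourier},
\begin{equation}\label{eq:counting}
\E|\hat N(u)-N(u)|\le C\log n\cdot\Omega^2n^{-1/2}n^{0.036}\le Cn^{0.55}.
\end{equation}

\emph{Step 2: smoothing error.} Regard each interval $[j-1,j)$ as a probability space. On it, realize a copy of $\zeta$ and an independent Bernoulli variable $\beta$ with mean $\theta(\Omega\lambda_j)$. Define functions on $[0,\infty)$ by setting, on this interval,
\[
g_0=(\lambda_j)_+,\qquad g=\beta\,(\lambda_j+\zeta/\Omega)\,1\{0<\lambda_j+\zeta/\Omega\le2\}.
\]
The set $\{g>u\}$ has measure $N(u)$. If $\beta=0$, then $|g-g_0|\le|\lambda_j|$. If $\beta=1$, then $|g-g_0|\le|\zeta|/\Omega$. Indeed, the positive part is $1$-Lipschitz, and $\lambda_j+\zeta/\Omega>2$ forces $\zeta/\Omega>1\ge g_0$.

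Both $\theta(x)$ and $(1-\theta(x))|x|^p\le2\chi(x)|x|^p$ are at most $C\min(1,x^2)$, and $\E|\zeta|^p<\infty$. Hence
\begin{equation}\label{eq:smoothing}
\|g-g_0\|_{L^p}^p\le C\Omega^{-p}\sum_j\min(1,\Omega^2\lambda_j^2)\le C\Omega^{-p}\min(\rank W,\Omega^2).
\end{equation}
Decreasing rearrangement does not increase $L^p$ distances \cite[Theorem 3.5]{ll}, and neither does truncation at $\tau$. So \eqref{eq:smoothing} also bounds $\|v-v_0\|_{L^p}^p$, where $v$ and $v_0$ are the truncated rearrangements of $g$ and $g_0$. Explicitly,
\[
v(t)=\int_0^\tau1\{N(u)>t\}\dd u,\qquad v_0=\min(\lambda_j^+(W),\tau)\ \text{ on }[j-1,j).
\]

\emph{Step 3: inversion.} Let $\hat v(t)=\int_0^\tau1\{\hat N(u)>t\}\dd u$. Both $\hat v$ and $v$ take values in $[0,\tau]$, so
\[
\|\hat v-v\|_{L^p}^p\le\tau^{p-1}\|\hat v-v\|_{L^1}\le\tau^{p-1}\int_0^\tau|\hat N(u)-N(u)|\dd u .
\]
By \eqref{eq:counting}, this has expectation at most $C\tau^pn^{0.55}$. Now $\hat\alpha_j=\int_{j-1}^j\hat v$, and $\lambda_j^+(W)\le j^{-1/2}\le\tau$ for $j>J$. Jensen's inequality gives
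\[
\sum_{j>J}|\hat\alpha_j-\lambda_j^+(W)|^p\le\|\hat v-v_0\|_{L^p}^p ,
\]
and the triangle inequality completes the proof.
\end{proof}

For the large eigenvalues, the standard bound suffices (cf.\ \cite{rbd}). In (K) put $\hat G=G$. In (M) let $\hat G$ be the $n\times n$ matrix with zero diagonal and $\hat G_{ab}=\frac1n\sum_{l\le n}M_{al}M_{bl}$ for $a\ne b$.

\begin{lemma}\label{lem:hw}
In \textup{(K)} and \textup{(M)}, $\E\|\lambda(\hat G/n)-\lambda(K)\|_2\le3/\sqrt n$.
\end{lemma}

\begin{proof}
In (M) put $\psi(x)=\phi(x,\cdot)$, which has $L^2$ norm at most $1$, and define $G$ as in (K). The nonzero eigenvalues of $K$ are those of $\Sigma=\E[\psi(x)\otimes\psi(x)]$. The nonzero eigenvalues of $G/n$ are those of $\hat\Sigma=\frac1n\sum_{a\le n}\psi(x_a)\otimes\psi(x_a)$. By independence, $\E\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}^2\le1/n$. The Hoffman--Wielandt inequality bounds the $\ell^2$ distance of sorted spectra by the Hilbert--Schmidt distance, both for symmetric matrices and for positive Hilbert--Schmidt operators \cite{be}. This settles (K).

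In (M), given the $x$'s, each off-diagonal $\hat G_{ab}$ is an average of $n$ independent terms with mean $G_{ab}$ and second moment at most $1$. Also $|G_{aa}|\le1$. Hence $\E\|(\hat G-G)/n\|_{\mathrm{HS}}^2\le2/n$, and we apply the same inequality again.
\end{proof}

Our lower bounds use two published results.

\begin{lemma}[{\cite[Theorem 1]{hjw}, \cite[Theorem 1]{wy}}]\label{lem:discrete}
Let $n^{4/5}\le d\le n\log n$. For a distribution $\pi$ on $\{1,\dots,d\}$, let $\pi^\downarrow$ be its decreasing rearrangement and $H(\pi)$ its entropy. All estimators $\hat\pi$ and $\tilde H$ based on $n$ independent draws from $\pi$ satisfy
\[
\sup_\pi\E\|\hat\pi-\pi^\downarrow\|_1\ge c\sqrt{\frac d{n\log n}},
\qquad
\sup_\pi\big(\E(\tilde H-H(\pi))^2\big)^{1/2}\ge\frac{c\,d}{n\log n}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:kernel}}

\begin{proof}[Upper bounds]
Put $\hat\lambda_j=\lambda_j(\hat G/n)$ for $j\le J$ and $\hat\lambda_j=4\hat\alpha_j^2$ for $j>J$. Write $\alpha_j=\lambda_j^+(W)$ and $\Delta=(\hat\alpha_j-\alpha_j)_{j>J}$. By \eqref{eq:squares},
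\[
|\hat\lambda_j-\lambda_j(K)|\le8\alpha_j|\Delta_j|+4\Delta_j^2\qquad(j>J).
\]
Let $1\le q<2$, and define $p\ge2$ by $1/p=1/q-1/2$. H\"older's inequality, the bound $\|\alpha\|_2\le1$ and Lemma~\ref{lem:hw} give
\begin{equation}\label{eq:split}
\E\|\hat\lambda-\lambda(K)\|_q\le3J^{1/p}n^{-1/2}+8\,\E\|\Delta\|_p+4\,\E\|\Delta\|_{2q}^2 .
\end{equation}

For (a), take
\begin{equation}\label{eq:cutoff}
J=\big\lceil ne^{-\sqrt{\log n}}\big\rceil .
\end{equation}
For each fixed $r\ge2$ we have $n^{0.55}J^{-r/2}=n^{0.55-r/2+o(1)}=o(\Omega^{2-r})$. Lemma~\ref{lem:tail} therefore gives
\begin{equation}\label{eq:tailrate}
(\E\|\Delta\|_r^r)^{1/r}\le C\Omega^{2/r-1}.
\end{equation}
Taking $r=p$ and $r=2q$ bounds each of the last two terms of \eqref{eq:split} by $C\Omega^{2/q-2}\le C(n\log n)^{1/q-1}$. The first term is at most $Cn^{1/q-1}e^{-\sqrt{\log n}/p}$, which is of smaller order.

For (b), we have $q=1$ and $p=2$, and we take $J=\lceil d/\log n\rceil\le n$. Since $d^2\ge n^{1.6}$, Lemma~\ref{lem:tail} gives
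\[
\E\|\Delta\|_2^2\le C\Big(\frac d{\Omega^2}+\frac{n^{0.55}\log n}{d}\Big)\le\frac{Cd}{n\log n}.
\]
As $d\le n\log n$, all three terms of \eqref{eq:split} are at most $C\sqrt{d/(n\log n)}$.
\end{proof}

\begin{proof}[Lower bounds]
Let $x$ have law $\pi$ on $\{1,\dots,d\}$, and let $K(x,y)=1\{x=y\}$. Then $\lambda(K)=\pi^\downarrow$, and $G$ is a function of $n$ draws from $\pi$.

In (M) with $P\le Q$, take $w$ uniform on $\{\pm1\}^d$, let $\phi(x,w)=w^{(x)}$, and add no noise. This gives the same $K$, and $M$ can be simulated from $n=P$ draws from $\pi$. If $Q<P$, exchange the roles of $x$ and $w$. This does not change the singular values of $\phi$.

Part (b) now follows from Lemma~\ref{lem:discrete}. For (a), take $d=\lfloor n\log n\rfloor$ and let $\hat\pi$ consist of the first $d$ entries of $\hat\lambda$. Then
\[
c\le\sup_\pi\E\|\hat\pi-\pi^\downarrow\|_1\le d^{1-1/q}\sup_\pi\E\|\hat\lambda-\lambda(K)\|_q .\qedhere
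\]
\end{proof}

\section{Proof of Theorem \ref{thm:network}}

\thmnetwork*

\subsection{Auxiliary Results}

We use the dimension-free form of Rudelson's inequality.

\begin{lemma}[\cite{rudelson,oliveira}]\label{lem:rudelson}
Let $V_1,\dots,V_m$, with $m\le n$, be i.i.d.\ vectors of length at most $\rho$ in a separable Hilbert space. If $\|\E[V_1\otimes V_1]\|_{\op}\le\kappa$, then
\[
\E\Big\|\sum_{a}\big(V_a\otimes V_a-\E[V_a\otimes V_a]\big)\Big\|_{\op}\le C\big(\rho\sqrt{n\kappa\log n}+\rho^2\log n\big).
\]
In particular, $\E\|\sum_aV_a\otimes V_a\|_{\op}\le C(n\kappa+\rho^2\log n)$.
\end{lemma}

The next lemma is a version for noisy graphon samples of the sampling bound in \cite{sw}. As in \cite{bddmr,sw}, we treat large and small eigenvalues separately.

\begin{lemma}\label{lem:sup}
In \textup{(N)}, $\E\max_j|\lambda_j^+(Y/n)-\lambda_j^+(W)|\le Cn^{-1/2}\log^2n$.
\end{lemma}

\begin{proof}
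Let $e_j$ be orthonormal eigenfunctions of $W$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_j\lambda_j^2e_j(x)^2\le\E_y W(x,y)^2\le1\quad\text{for almost every }x.
\end{equation}
Let $L=\lfloor\log_4n\rfloor$. For $1\le l\le L$, block $l$ consists of the indices $j$ with $2^{-l}<|\lambda_j|\le2^{1-l}$. The blocks contain at most $4^L\le n$ indices in total. Let $W_1$ be the sum of $\lambda_je_j\otimes e_j$ over these indices, and let $W_2=W-W_1$. Then $\|W_2\|_{\op}\le2^{-L}\le2/\sqrt n$.

\emph{Step 1: large eigenvalues.} Let $E_l$ be the matrix with entries $e_j(x_a)/\sqrt n$, for $a\le n$ and $j$ in block $l$. Let $\Lambda_l$ be the diagonal matrix of the corresponding eigenvalues. Then
\[
\big(W_1(x_a,x_b)/n\big)_{a,b}=\sum_lE_l\Lambda_lE_l^\top .
\]
Put $E_{\le l}=[E_1,\dots,E_l]$ and $\varepsilon_l=\|E_{\le l}^\top E_{\le l}-I\|_{\op}$, which is nondecreasing in $l$. By \eqref{eq:bessel}, Lemma~\ref{lem:rudelson} applies with $\rho=2^l\le\sqrt n$ and $\kappa=1$. It gives $\E\varepsilon_l\le C2^ln^{-1/2}\log n$.

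We construct a matrix $[O_1,\dots,O_L]$ with orthonormal columns such that
\begin{equation}\label{eq:gs}
\|E_l\Lambda_lE_l^\top-O_l\Lambda_lO_l^\top\|_{\op}\le C2^{-l}\varepsilon_l .
\end{equation}
Suppose first that $\varepsilon_l\le1/10$. Let $\Pi$ be the orthogonal projection onto the column space of $E_{\le l-1}$. Then $\|\Pi E_l\|_{\op}\le\varepsilon_l/\sqrt{1-\varepsilon_l}\le2\varepsilon_l$. The singular values of $(I-\Pi)E_l$ therefore lie within $3\varepsilon_l$ of $1$. Let $O_l$ be the isometry in its polar decomposition. Then $\|O_l-E_l\|_{\op}\le5\varepsilon_l$, which implies \eqref{eq:gs}, and $O_l$ is orthogonal to the earlier blocks. For the remaining $l$, complete the orthonormal system arbitrarily. The left side of \eqref{eq:gs} is then at most $2^{1-l}(2+\varepsilon_l)\le42\cdot2^{-l}\varepsilon_l$.

Summing \eqref{eq:gs} over $l$ shows that $(W_1(x_a,x_b)/n)_{a,b}$ is within $Cn^{-1/2}\log^2n$, in expected operator norm, of a matrix with the same nonzero eigenvalues as $W_1$.

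\emph{Step 2: the remainder.} Let $R_{ab}=Y_{ab}-W_1(x_a,x_b)$. By \eqref{eq:bessel}, $|R_{aa}|\le2^L\le\sqrt n$. A uniformly random partition $A\cup B$ of the vertices separates each pair with probability $1/2$. So the off-diagonal part of $R$ has norm at most twice the average, over all partitions, of the norm of the submatrix $R_{A,B}$.

Fix a partition and condition on $(x_b)_{b\in B}$. The rows of $R_{A,B}$ are then i.i.d. Their second moment matrix is at most $\Gamma+I$, where $\Gamma$ is the Gram matrix of the functions $W_2(x_b,\cdot)$ for $b\in B$. These functions have $L^2$ norm at most $1$, and their second moment operator has norm $\|W_2\|_{\op}^2\le4/n$. Hence $\E\|\Gamma\|_{\op}\le C\log n$ by Lemma~\ref{lem:rudelson}.

Let $E_B$ consist of the rows of $E_{\le L}$ indexed by $B$. By \eqref{eq:bessel} we have $\sum_{b\in B}W_1(x,x_b)^2\le n\|E_B\|_{\op}^2$. Each row of $R_{A,B}$ thus has squared length at most $\rho^2=2n+2n\|E_B\|_{\op}^2$. This bound depends only on $(x_b)_{b\in B}$, and $\E\rho^2\le2n(2+\E\varepsilon_L)\le Cn\log n$. A conditional application of Lemma~\ref{lem:rudelson} gives $\E\|R_{A,B}\|_{\op}^2\le Cn\log^2n$. Therefore $\E\|R/n\|_{\op}\le Cn^{-1/2}\log n$.

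The lemma follows from the two steps, the bound on $\|W_2\|_{\op}$ and Weyl's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:network}}\label{sec:networkproof}

\begin{proof}[Upper bound]
Take $J$ as in \eqref{eq:cutoff}. Put $\hat\lambda_j^+=\lambda_j^+(Y/n)$ for $j\le J$ and $\hat\lambda_j^+=\hat\alpha_j$ for $j>J$. The bound \eqref{eq:tailrate} uses only Lemma~\ref{lem:tail}, so it holds in (N). Together with Lemma~\ref{lem:sup}, it gives
\[
\E\|\hat\lambda^+-\lambda^+(W)\|_p\le CJ^{1/p}n^{-1/2}\log^2n+C\Omega^{2/p-1}\le C(n\log n)^{1/p-1/2}.
\]
The last step holds because $e^{-\sqrt{\log n}/p}$ decays faster than every power of $\log n$. Applying the same estimator to $-Y$ gives $\hat\lambda^-$.
\end{proof}

\begin{proof}[Lower bound]
Let $\pi$ be a distribution on $\{1,\dots,d\}$. The latent space has two parts of mass $1/2$. The first consists of pairs $(j,\epsilon)$, where $j\sim\pi$ and $\epsilon$ is an independent uniform sign. The second consists of uniform vectors $w\in\{\pm1\}^d$. Let $W=1/2$ within each part and $W((j,\epsilon),w)=(1+\epsilon w^{(j)})/2$ across the parts. Edges are Bernoulli. A graph on $n$ nodes can be simulated from $n$ draws from $\pi$.

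The kernel $W-1/2$ annihilates constants, and the kernel $\epsilon w^{(j)}$ has singular values $\sqrt{\pi_j}$. So the nonzero eigenvalues of $W$ are $1/2$ and the numbers $\pm\sqrt{\pi_j}/4$. In particular $\lambda^+_{j+1}(W)=y_j/4$, where $y_j=(\pi_j^\downarrow)^{1/2}$.

Given $\hat\lambda^+$, let $\hat y$ be the projection of $(4\hat\lambda^+_{j+1})_{j\le d}$ onto the Euclidean unit ball, and put $\hat\pi_j=\hat y_j^2$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\|\hat\pi-\pi^\downarrow\|_1\le2\|\hat y-y\|_2\le8\,d^{1/2-1/p}\,\|\hat\lambda^+-\lambda^+(W)\|_p .
\]
Lemma~\ref{lem:discrete} with $d=\lfloor n\log n\rfloor$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:entropy}}

\thmentropy*

\begin{proof}
The lower bound is Lemma~\ref{lem:discrete} applied to the identity kernel, for which $H(K)=H(\pi)$.

For the upper bound we use the identity, valid for $x>0$,
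\begin{equation}\label{eq:cosine}
\int_0^x\frac{\cos u-1+u^2/2}{u^3}\dd u=\frac{\log x}2+\frac\gamma2-\frac34+\eta(x),
\end{equation}
where $\eta(x)=\int_x^\infty(1-\cos u)u^{-3}\dd u$ lies in $[0,x^{-2}]$. The two sides have the same derivative. Integrating by parts twice gives
\[
\eta(x)=\frac{1-\cos x}{2x^2}+\frac{\sin x}{2x}+\frac12\int_x^\infty\frac{\cos u}u\dd u=\frac34-\frac{\gamma+\log x}2+o(1)
\]
as $x\to0$. So both sides tend to zero at the origin, which proves \eqref{eq:cosine}.

Let $\sigma_j$ be the square roots of the nonzero eigenvalues of $K$. There are at most $d$ of them, and $\sum_j\sigma_j^2=1$. The nonzero eigenvalues of $W$ are $\pm\sigma_j/2$, so
\[
S(2\omega)=2\sum_j\big(\cos(\omega\sigma_j)-1+\omega^2\sigma_j^2/2\big).
\]
Put $T=\Omega/2$. Substituting $u=\omega\sigma_j$ in each term and applying \eqref{eq:cosine} gives
\[
2\int_0^TS(2\omega)\frac{\mathrm d\omega}{\omega^3}=2\log T+2\gamma-3-H(K)+4\sum_j\sigma_j^2\,\eta(T\sigma_j).
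\]
The last term lies in $[0,4d/T^2]$. By Minkowski's inequality and Proposition~\ref{prop:fourier},
\[
\|\hat H-H(K)\|\le\frac{4d}{T^2}+Cn^{-1/2+0.036}\int_0^T\min(1,1/\omega)\dd\omega\le C\Big(\frac d{n\log n}+n^{-0.45}\Big).
\]
For $d\ge n^{4/5}$ the first term dominates.
\end{proof}

\end{document}
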